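# Convex Classes of Discrete Functions: From Optimality Tests to Minimization with Few Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Tanigawa, and Yoshida showed that generalized skew bisubmodular functions can be minimized through a convex extension over a rectangle. We show that, when only value queries are counted, such geometry is unnecessary: closure under convex combinations and an optimality criterion suffice. Let $\mathcal F$ be any known convex set of real functions on an $N$-element set. If every local minimum of every member of $\mathcal F$ is global, in a fixed graph of maximum degree $\Delta$, then a minimizer can be found deterministically with $O(\Delta^2\log N)$ queries. If the optimality of each given point can be tested throughout $\mathcal F$ with $T$ adaptive queries, then members with integer values in $[-M,M]$ can be minimized by a zero-error randomized algorithm with $O(T^7\log N\log(2TM))$ expected queries. The proofs rest on an analog of the Lovász extension and on centerpoint theorems for such classes. Computation between queries is unrestricted.

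## 1 Introduction

For a finite set $X$ of $N\ge2$ elements, we call a nonempty set $\mathcal F\subseteq\mathbb R^X$ a *convex class* if

$$\lambda f+(1-\lambda)g\in\mathcal F$$

for all $f,g\in\mathcal F$ and $\lambda\in[0,1]$. No convexity is required of the individual functions, and $X$ carries no structure. Submodular, bisubmodular, and real-valued $L^\natural$-convex functions form convex classes, as does every class defined by linear inequalities among function values.

Polynomial bounds for minimization in the value oracle model have been obtained one class at a time. Grötschel, Lovász, and Schrijver [9] treated submodular functions by the ellipsoid method, and Qi [18] treated bisubmodular functions. Huber and Krokhin [13] and Fujishige, Tanigawa, and Yoshida [6] handled skew bisubmodular functions. The latter authors characterized generalized skew bisubmodularity by the convexity of an extension over a rectangle. Combinatorial algorithms followed in [5], and a recent preprint [24] treats modular lattices.

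Other theories of discrete convexity begin with an optimality criterion. Murota's criterion for $L^\natural$-convex functions [17] was extended by Kolmogorov [15] to products of trees and by Hirai [11, 12] to oriented modular graphs. The resulting descent algorithms take a number of steps governed by the distance to a minimizer, which can be exponential in $\log N$. A local criterion alone cannot prevent exponential cost. Aldous [1] showed that exponentially many queries are needed on $\{0,1\}^n$ even if the function has a unique local minimum.

In this paper we show that this obstruction disappears in every convex class. Our two main results are the following.

- Suppose that, for members of $\mathcal F$, the optimality of each point is determined by the values on a fixed set of at most $T$ points containing it. Then $T\lceil(T+1)\ln N\rceil$ deterministic queries find an exact minimizer, whatever the real function values are (Theorem 6). In particular, $O(n^3)$ queries suffice for every convex class on the $n$-cube whose local minima are global.
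- Suppose that the optimality of each point can be tested on all of $\mathcal F$ by an adaptive zero-error algorithm with $T$ expected queries. Then members with integer values in $[-M,M]$ can be minimized with zero error and $O(T^7\log N\log(2TM))$ expected queries (Theorem 10). The test need only answer yes or no.

Conversely, any minimization algorithm yields a test with two more queries. As applications we obtain query bounds that are logarithmic in the size of the domain for integer-valued functions in a skew bisubmodular class on products of trees, and in Hirai's framework whenever its local problems need few queries. All our algorithms know $\mathcal F$, and we make no claim about their running time.

Equivalences between optimization, augmentation, and optimality testing are known for linear objectives over $0/1$ vectors [21, 22]. Those reductions run in polynomial time and modify the coefficients of the objective. Search by centerpoints is known for convex functions on Euclidean spaces (see, e.g., [10]) and on Hadamard manifolds [20]. Binary search in graphs is known when an oracle reveals an edge on a shortest path to the target [3]. We know of no earlier counterpart of Theorem 6 or 10 for arbitrary convex classes.

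Several ideas in the proofs come from other work. Lemma 7 is an analog of Greenberg's theorem on majority equilibria [8], and it uses dimension as Karasev's topological central point theorem does [14]. Lemma 8 uses the sampling argument of Clarkson [2] and Gärtner and Welzl [7]. The passage from priors to the worst case is Yao's principle [23]; see [4] for related minimax methods for convex classes of statistical models.

We write $\mathcal P(X)$ for the set of probability vectors on $X$, and put $f(q)=\sum_xq(x)f(x)$ for $q\in\mathbb R^X$. For functions $f_1,\dots,f_m$ and $w\in\mathbb R^m$ we put $f_w=\sum_iw_if_i$. A randomized algorithm is *zero-error* if it is correct for every outcome of its random choices. Throughout, $\mathcal F$ is a convex class and $T,M\ge1$.

## 2 The Width of a Convex Class

Section 2.1 introduces a parameter that replaces the dimension of the domain. Section 2.2 derives from it an analog of the Lovász extension, a fixed point lemma, and a Helly property.

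### 2.1 Tight sets and certificates

Let $H=(h_1,\dots,h_m)$ be a finite list of members of $\mathcal F$, and put
$$v_H(x)=(h_1(x),\dots,h_m(x)).$$
A set $A\subseteq X$ is *$H$-tight* if $A\subseteq\arg\min h_w$ for some $w\in\mathbb R^m_{>0}$. The *width* $\kappa$ of $\mathcal F$ is the largest number of affinely independent vectors among $v_H(x)$ $(x\in A)$, over all lists $H$ and all $H$-tight sets $A$.

**Example.** Let $\mathcal F$ consist of the $\boldsymbol\alpha$-bisubmodular functions of $n$ variables. Their extensions are convex on an $n$-dimensional rectangle [6, Theorem 7]. On the convex hull of a tight set, a positive combination of the extensions is constant, so each of them is affine there. Hence $\kappa\le n+1$. □

A set $Q\subseteq X$ *certifies* a point $z\in Q$ for $f\in\mathcal F$ if $z$ minimizes every $g\in\mathcal F$ that agrees with $f$ on $Q$. We then call $Q$ a *certificate* for $f$.

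**Lemma 1.** *(a) Let $w\in\mathbb R^m_{>0}$ have sum one, and let $Q$ certify $z$ for $h_w$. If $u\in\mathbb R^m$ has sum zero and $h_u$ vanishes on $Q$, then $h_u$ vanishes on $\arg\min h_w$.*

*(b) If every member of $\mathcal F$ has a certificate of size at most $C$, then $\kappa\le C+1$.*

*Proof.* For small $\epsilon>0$, both functions $h_w\pm\epsilon h_u$ belong to $\mathcal F$ and agree with $h_w$ on $Q$. Both therefore have minimum value $h_w(z)$. At any minimizer $x$ of $h_w$ this gives $\pm\epsilon h_u(x)\ge0$, which proves (a).

For (b), fix $H$ and a positive $w$ of sum one, and take a certificate $Q$ for $h_w$ with $|Q|\le C$. By (a), the vectors $v_H(x)$ with $x\in\arg\min h_w$ lie in the linear span $L$ of the all-one vector and the vectors $v_H(y)$ $(y\in Q)$. They also lie in one level set of $\langle w,\cdot\rangle$, and this functional is nonzero on $L$. Their affine dimension is thus at most $\dim L-1\le C$. □

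### 2.2 A sparse rounding and its consequences

In [6], a distribution can be replaced by the distribution on a chain with the same mean, without increasing the expectation of any function in the class. The next proposition recovers this feature from the width alone.

**Proposition 2.** *For every finite list $H$ from $\mathcal F$ there is a continuous map $r:\mathcal P(X)\to\mathcal P(X)$ such that, for every $\mu\in\mathcal P(X)$,*

*(a) $h(r(\mu))\le h(\mu)$ for all $h\in H$, and*

*(b) the support of $r(\mu)$ is $H$-tight and has at most $\kappa$ elements.*

*Proof.* Write $X=\{x_1,\dots,x_N\}$ and
$$R(\mu)=\{q\in\mathcal P(X)\mid h_j(q)\le h_j(\mu)\ (1\le j\le m)\}.$$
Let $r(\mu)$ be the unique point of $R(\mu)$ that lexicographically minimizes
$$(h_1(q),\dots,h_m(q),q(x_1),\dots,q(x_N)).$$
Then (a) holds. The optimal value of a linear program with bounded feasible region is continuous on the set of feasible right-hand sides. Apply this fact to the $m+N$ objectives in turn, fixing each optimal value by a new constraint. It follows that $r$ is continuous.

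Put $p=r(\mu)$. Since $R(p)\subseteq R(\mu)$, every $q\in R(p)$ satisfies $h_j(q)=h_j(p)$ for all $j$. Hence $p$ minimizes $\sum_jh_j$ over $R(p)$. By linear programming duality there are $y_j\ge0$ such that $p$ minimizes $\sum_j(1+y_j)h_j$ over $\mathcal P(X)$. The support of $p$ is therefore $H$-tight.

If the support had more than $\kappa$ elements, it would carry a nonzero vector $u$ of sum zero with $h_j(u)=0$ for all $j$. For small $\epsilon>0$, both $p\pm\epsilon u$ would lie in $R(\mu)$, and one of them would be lexicographically smaller than $p$. This proves (b). □

**Lemma 3.** *Let $H$ be a finite list from $\mathcal F$ and let $\phi:\mathcal P(X)\to\mathbb R^m_{\ge0}$ be continuous. There is $p\in\mathcal P(X)$ whose support is $H$-tight, has at most $\kappa$ elements, and consists of minimizers of $h_{\phi(p)}$.*

*Proof.* Assign to each $\mu$ the set of minimizers of $h_{\phi(r(\mu))}$ over $\mathcal P(X)$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $\mu$. Put $p=r(\mu)$. Proposition 2(a) gives $h_{\phi(p)}(p)\le h_{\phi(p)}(\mu)$. Thus $p$ is also a minimizer, as is every point of its support. The other assertions follow from Proposition 2(b). □

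**Lemma 4.** *Let $f_1,\dots,f_m\in\mathcal F$ and $c_1,\dots,c_m\in\mathbb R$. For nonempty $I\subseteq[m]$ put*
$$\operatorname{val}(I)=\min_{q\in\mathcal P(X)}\max_{i\in I}\,(f_i(q)-c_i).$$
*Then $\operatorname{val}(B)=\operatorname{val}([m])$ for some $B$ with $|B|\le\kappa$.*

*Proof.* By the minimax theorem, $\operatorname{val}([m])$ is the maximum over $w\in\mathcal P([m])$ of
$$\Phi(w)=\min_{x\in X}\sum_iw_i(f_i(x)-c_i).$$
Choose an extreme point $w$ of the set of maximizers, and let $B$ be its support. Then
$$\operatorname{val}([m])=\Phi(w)\le\operatorname{val}(B)\le\operatorname{val}([m]).$$

The set $A=\arg\min f_w$ is tight for $(f_i)_{i\in B}$. Requiring that $u\in\mathbb R^B$ have sum zero and that $f_u$ be constant on $A$ therefore imposes at most $\kappa$ independent homogeneous conditions. If $|B|>\kappa$, they have a nonzero solution $u$. The function $t\mapsto\Phi(w+tu)$ is then affine near zero and maximal at zero, hence constant near zero. This contradicts the extremality of $w$. □

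## 3 Local Optimality and a Centerpoint Theorem

We say that $\mathcal F$ has a *local criterion of size $T$* if each $z\in X$ lies in a set $Q_z$ with $|Q_z|\le T$ such that, for $f\in\mathcal F$, whether $z$ minimizes $f$ depends only on the values of $f$ on $Q_z$.

We measure the progress of an algorithm as follows. At any stage, a member of the input class is *consistent* if it agrees with all answers received. A point is *determined* if all consistent functions take the same value there. A point $a$ is *alive* if some consistent $g$ satisfies $g(a)<g(x)$ for every determined $x$.

Further queries can only shrink the set of alive points. Once this set is empty, a determined point of least value minimizes every consistent function.

**Lemma 5.** *Suppose that $\mathcal F$ has a local criterion, and let $S\ne\emptyset$ be the current set of alive points. There is $z\in X$ such that querying $Q_z$ leaves at most $(1-1/\kappa)|S|$ points alive, whatever the answers are.*

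*Proof.* Suppose not. For each $z\in X$ choose a consistent $f_z$ whose answers on $Q_z$ leave a set $S_z\subseteq S$ alive with $|S_z|>(1-1/\kappa)|S|$. Choose a finite list $H$ from $\mathcal F$ that contains every $f_z$ and has the same affine hull as $\mathcal F$. By Lemma 3 there is $p\in\mathcal P(X)$ whose support $A$ is $H$-tight, has at most $\kappa$ elements, and consists of minimizers of
$$\sum_{z\in A}p(z)f_z.\tag{1}$$
Since $|A|\le\kappa$, there is a point $a\in\bigcap_{z\in A}S_z$.

Take a positive $w$ of sum one with $A\subseteq\arg\min h_w$, and let $z\in A$. The set $Q_z$ certifies $z$ for $h_w$. The difference of any two members of $\mathcal F$ has the form $h_u$ with $u$ of sum zero. By Lemma 1(a), two members that agree on $Q_z$ also agree on $A$. Thus querying $Q_z$ determines every point of $A$. Since $a\in S_z$, there is $g_z\in\mathcal F$ with
$$g_z=f_z\ \text{ on }Q_z\cup A,\qquad g_z(a)<g_z(x)\quad(x\in A).\tag{2}$$

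Now replace the functions $f_z$ in (1) by the functions $g_z$, one at a time. Every intermediate sum belongs to $\mathcal F$. Replacing $f_z$ changes no value on $Q_z$, so $z$ remains a minimizer. It changes no value on $A$, so all points of $A$ remain minimizers.

Consequently $A$ consists of minimizers of $\sum_{z\in A}p(z)g_z$. By (2), however, this function is smaller at $a$ than on $A$, a contradiction. □

**Theorem 6.** *If a convex class $\mathcal F$ has a local criterion of size $T$, then its members can be minimized deterministically with at most*
$$T\lceil\kappa\ln N\rceil\le T\lceil(T+1)\ln N\rceil$$
*value queries. In particular, $O(\Delta^2\log N)$ queries suffice if $X$ is the vertex set of a graph of maximum degree $\Delta\ge1$ in which every local minimizer of every member of $\mathcal F$ is global.*

Here a local minimizer is a vertex with no strictly better neighbor.

*Proof.* Apply Lemma 5 while some point is alive. After $t=\lceil\kappa\ln N\rceil$ rounds, at most $N(1-1/\kappa)^t<1$ points are alive. If $z$ minimizes $f$, then $Q_z$ is a certificate for $f$, so $\kappa\le T+1$ by Lemma 1(b). For the last assertion, let $Q_z$ consist of $z$ and its neighbors. □

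## 4 From Testing to Minimization

The optimality criteria of [11, 15, 17] involve exponentially large neighborhoods, which are searched adaptively. We now allow arbitrary adaptive procedures.

An *optimality test of cost $T$* is a zero-error algorithm that, given $z\in X$ and a value oracle for $f\in\mathcal F$, decides whether $z$ minimizes $f$ with at most $T$ expected queries. Deterministic tests are included. At a minimizer $z$, some run makes at most $T$ queries, and these together with $z$ form a certificate. Lemma 1(b) therefore gives
$$\kappa\le T+2.\tag{3}$$

Our plan is to mix the unknown function with simulated ones until the test accepts a suitably chosen point. An acceptance forces every alive point to be eliminated for at least one function in the mixture.

### 4.1 Central points for distributions of functions

In this subsection, $H\subseteq\mathcal F$ is finite and $\nu$ is a probability distribution on $H$. We call $z\in X$ *central* for $\nu$ if
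$$\nu\{f\in H\mid f(q)\ge f(z)\}\ge1/\kappa\qquad\text{for all }q\in\mathcal P(X).\tag{4}$$

**Lemma 7.** *Every distribution $\nu$ on $H$ has a central point.*

*Proof.* Otherwise, for each $z$ there is $q_z$ such that $I_z=\{f\in H\mid f(q_z)<f(z)\}$ has measure greater than $1-1/\kappa$. Any $\kappa$ of these sets have a common member. Define continuous nonnegative weights by
$$\phi_f(p)=\max_{x\in X}p(x)-\max\{p(x)\mid x\in X,\ f\notin I_x\}\qquad(f\in H),$$
where an empty maximum is zero. Take $p$ from Lemma 3 and put $g=\sum_f\phi_f(p)f$.

Some $f$ belongs to $I_x$ for every $x$ in the support of $p$, so not all weights vanish. Choose $z$ maximizing $p(z)$. Every $f\notin I_z$ has weight zero. Hence $g(q_z)<g(z)$, although $z$ minimizes $g$ by Lemma 3. □

**Lemma 8.** *Let $z$ be central for $\nu$, let $k=2\kappa^2$, and draw $f_1,\dots,f_k$ independently from $\nu$. With probability at least $1/2$, some convex combination of at most $\kappa$ of these functions is minimized at $z$.*

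*Proof.* Call $J\subseteq H$ *improvable* if some $q\in\mathcal P(X)$ satisfies $f(q)<f(z)$ for all $f\in J$. By Lemma 4, with the constants $f(z)$, a nonimprovable family has a nonimprovable subfamily of at most $\kappa$ members. By the minimax theorem, some convex combination of that subfamily is minimized at $z$. It thus suffices to show that $\{f_1,\dots,f_k\}$ is improvable with probability at most $1/2$.

Since $H$ is finite, we can fix $\eta>0$ such that
$$P_J=\{q\in\mathcal P(X)\mid f(q)\le f(z)-\eta\ (f\in J)\}$$
is nonempty for every improvable $J$. The images of these sets under $q\mapsto(f(q))_{f\in H}$ are finitely many polytopes. Choose a positive convex combination $h$ of $H$ whose coefficient vector has a unique minimizer on each image. Fix a minimizer $q_J$ of $h$ on $P_J$, and put $m_J=h(q_J)$.

Every improvable $J$ contains a set $B$ with $|B|<\kappa$ and $m_B=m_J$. Indeed, for $\epsilon>0$ the constraints of $P_J$ together with $h(q)\le m_J-\epsilon$ are infeasible on $\mathcal P(X)$. By Lemma 4, some subsystem of at most $\kappa$ inequalities is infeasible, and it must include the last one. This gives $B\subseteq J$ with $|B|<\kappa$ and $m_J-\epsilon<m_B\le m_J$. For sufficiently small $\epsilon$ we have $m_B=m_J$.

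If $B\subseteq J'\subseteq J$, then $q_J$ minimizes $h$ on $P_{J'}$. The choice of $h$ then gives
$$f(q_{J'})=f(q_J)<f(z)\qquad(f\in J).\tag{5}$$

Draw one more sample $f_{k+1}$. Put $J=\{f_1,\dots,f_{k+1}\}$ and $J_i=\{f_j\mid j\ne i\}$. Let $E_i$ be the event that $J_i$ is improvable and $f_i(q_{J_i})\ge f_i(z)$.

At most $\kappa$ of these events occur together. To see this, choose at most $\kappa$ indices representing the set $B$ above if $J$ is improvable, and a nonimprovable subfamily otherwise. For every other index $i$, the event $E_i$ fails. In the first case this follows from (5), and in the second $J_i$ is not improvable.

By symmetry and (4),
$$\frac1\kappa\Pr[J_{k+1}\text{ is improvable}]\le\Pr[E_{k+1}]\le\frac{\kappa}{k+1}.$$
The required probability is therefore at most $\kappa^2/(k+1)<1/2$. □

### 4.2 The reduction

Let $\mathcal F_M$ be the finite set of members of $\mathcal F$ with integer values in $[-M,M]$, and keep $k=2\kappa^2$. Let $W$ consist of the vectors $u/\sum_iu_i$, where $u\in\mathbb Z_{\ge0}^k\setminus\{0\}$ has at most $\kappa$ nonzero entries, each at most $(2\kappa M)^\kappa$. Then
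$$\ln|W|\le\kappa\ln\bigl(1+k(2\kappa M)^\kappa\bigr)=O(\kappa^2\log(2\kappa M)).\tag{6}$$

We use Rado's centerpoint theorem [19] in the following form. For a nonempty finite set $Y$ in an affine space of dimension $k-1$, there is a point, called a *centerpoint*, that belongs to every convex set containing more than $(1-1/k)|Y|$ points of $Y$.

**Find_Combination**

**Input:** A point $z\in X$ and value oracles for $f_1,\dots,f_k\in\mathcal F_M$.

**Output:** A vector $w\in\mathcal P([k])$ and a set certifying $z$ for $f_w$, or failure.

1. Query every $f_i$ at $z$ and set $Y=W$.
2. If $Y=\emptyset$, return failure. Otherwise choose a centerpoint $w$ of $Y$.
3. Run the optimality test for $z$ on $f_w$. Answer each of its queries by querying all the $f_i$ at that point. Let $Q$ be the set of points queried by this run.
4. If the test accepts, return $w$ and $Q\cup\{z\}$.
5. Otherwise let $K$ be the set of $w'\in\mathcal P([k])$ such that $f_{w'}$ agrees on $Q$ with some member of $\mathcal F$ minimized at $z$. Replace $Y$ by $Y\cap K$ and go to Step 2.

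**Lemma 9.** *Find_Combination makes at most*
$$D=1+T(1+k\ln|W|)$$
*expected queries to each $f_i$. It succeeds whenever some convex combination of at most $\kappa$ of the $f_i$ is minimized at $z$.*

*Proof.* The set $K$ in Step 5 is determined by the queried values. It is convex, because the members of $\mathcal F$ minimized at $z$ form a convex set. It does not contain $w$, since otherwise the same run of the test would reject a function minimized at $z$. Thus each rejection multiplies $|Y|$ by at most $1-1/k$. The test is run at most $1+k\ln|W|$ times, which gives the query bound.

Suppose that a suitable combination is supported on $B$, with $b=|B|\le\kappa$. The polytope
$$\Bigl\{w\in\mathcal P(B)\ \Bigm|\ \sum_{i\in B}w_i(f_i(x)-f_i(z))\ge0\quad(x\in X)\Bigr\}$$
is nonempty. Each vertex spans the kernel of $b-1$ independent homogeneous equations with integer coefficients of absolute value at most $2M$. By Cramer's rule it is proportional to a nonnegative integer vector with entries at most $(b-1)!(2M)^{b-1}$. It therefore belongs to $W$. Step 5 never removes it, so the procedure cannot fail. □

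**Theorem 10.** *Suppose that a convex class $\mathcal F$ has an optimality test of cost $T$. Then the members of $\mathcal F_M$ can be minimized by a zero-error algorithm whose expected number of value queries is*
$$O\bigl(T\kappa^6\log N\log(2\kappa M)\bigr)=O\bigl(T^7\log N\log(2TM)\bigr).$$

*Proof.* Define consistent functions and alive points as in Section 3, with input class $\mathcal F_M$. Let $H$ be the current set of consistent functions and $S\ne\emptyset$ the current set of alive points. We claim that there is a randomized round which, for every $f\in H$, makes at most $D$ expected queries and eliminates an expected fraction at least $1/(2k)$ of $S$.

First fix a distribution $\nu$ on $H$ and a central point $z$ for $\nu$. Choose $j\in[k]$ uniformly, let $f_j$ be the unknown function $f$, and draw the other $f_i$ independently from $\nu$. Run Find_Combination. Only queries to $f_j$ use the oracle, so the expected cost is at most $D$ for every $f\in H$.

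For each $i$, let $S_i\subseteq S$ be the set that would remain alive if the oracle had answered all queries of this round according to $f_i$. Suppose that the procedure succeeds, returning $w$ and a certificate $Q$. Then
$$S_1\cap\dots\cap S_k=\emptyset.\tag{7}$$
Indeed, for a point $a$ in the intersection there would be functions $g_i\in H$ that agree with $f_i$ on $Q$ and satisfy $g_i(a)<g_i(z)$. The function $g_w\in\mathcal F$ would agree with $f_w$ on $Q$ and satisfy $g_w(a)<g_w(z)$. This is impossible, since $Q$ certifies $z$.

Now let $f$ itself have distribution $\nu$. Then $f_1,\dots,f_k$ are independent samples from $\nu$, and these samples and the run of Find_Combination are independent of $j$. By Lemmas 8 and 9, the run succeeds with probability at least $1/2$. Hence (7) gives
$$\mathbb E\,\frac{|S\setminus S_j|}{|S|}
=\frac1k\,\mathbb E\sum_{i=1}^k\frac{|S\setminus S_i|}{|S|}
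\ge\frac1{2k}.\tag{8}$$

There are finitely many deterministic query strategies on $H$ that never repeat a query. Their mixtures with expected cost at most $D$ on every $f\in H$ form a polytope. For each $\nu$, this polytope contains a mixture achieving (8). By the minimax theorem, one mixture achieves the same bound for every $f\in H$. This proves the claim.

Repeat such rounds until no point is alive, and return a determined point of least value. The output is always a minimizer. In each round, the potential $\sum_{i=1}^{|S|}1/i$ decreases by at least the fraction of $S$ eliminated. The expected number of rounds is therefore at most $2k(1+\ln N)$, and the expected number of queries is at most $2kD(1+\ln N)$. The stated bounds follow from (6) and (3). □

## 5 Applications and Limits

### 5.1 Skew bisubmodularity beyond rectangles

Let $\Gamma_1,\dots,\Gamma_n$ be finite oriented trees with positive edge lengths, in which each vertex has at most two entering and at most two leaving edges. Let $X$ be the product of their vertex sets.

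Consider a point $p$ in the product of the corresponding metric trees, with $p_i$ at fraction $\theta_i$ of the way along an oriented edge. For $t\in(0,1)$, let $p_i^t$ be the head of that edge if $\theta_i>t$, and its tail otherwise. Vertices are left unchanged. Define
$$\widehat f(p)=\int_0^1f(p^t)\,dt.$$

Let $\mathcal T$ be the convex class of functions $f:X\to\mathbb R$ for which $\widehat f$ is convex along geodesics, that is, when every coordinate moves at constant speed along a path of its tree. If each tree consists of two edges leaving a common vertex, with lengths $\boldsymbol\alpha^+(i)$ and $\boldsymbol\alpha^-(i)$, then $\mathcal T$ is the class of $\boldsymbol\alpha$-bisubmodular functions by [6, Theorem 7].

**Corollary 11.** *Members of $\mathcal T$ with integer values in $[-M,M]$ can be minimized with zero error and $\operatorname{poly}(n)\log N\log(2M)$ expected queries. The bound is independent of the edge lengths.*

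*Proof.* Let $X^+(z)$ consist of the points obtained from $z$ by moving any subset of the coordinates along one leaving edge each. Define $X^-(z)$ in the same way with entering edges.

If $f(y)<f(z)$, convexity gives $\widehat f(p)<f(z)$ at every point $p\ne z$ of the geodesic from $z$ to $y$. When $p$ is sufficiently close to $z$, we have $p^t\in X^+(z)$ for $t<1/2$ and $p^t\in X^-(z)$ for $t>1/2$. Thus one of these two sets contains a better point than $z$. To test $z$, it suffices to minimize $f$ on both.

Each set has at most $3^n$ points. It is the vertex set of the chain triangulation of a possibly lower-dimensional rectangle, on which $\widehat f$ is convex and is affine on each simplex. We apply the usual centerpoint method. Take a centerpoint $c$ of the remaining candidates, and query the vertices of a simplex of full dimension containing $c$. Their affine interpolant $\ell$ satisfies $\ell\le\widehat f$ on the rectangle. Every candidate better than all these vertices lies in the convex set $\{\ell<\ell(c)\}$, which misses $c$.

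Each step thus discards a fraction at least $1/(n+1)$ of the candidates with at most $n+1$ queries. This gives a test of cost $O(n^3)$, and Theorem 10 applies. □

The same bound holds for Kolmogorov's strongly tree-submodular functions on products of rooted binary trees, again with integer values in $[-M,M]$. By [15, Proposition 2], a test consists of one submodular and one bisubmodular minimization, the latter possibly over a signed ring family. Both take $\operatorname{poly}(n)$ queries [16]. The algorithm of [15] is polynomial in the sizes of the trees, whereas our query bound is logarithmic in them.

More generally, the real-valued L-convex functions on a finite oriented modular graph form a convex class. Hirai [11, 12] showed that a vertex is a global minimizer exactly when it is a minimizer on two local modular semilattices attached to it, on which the function is submodular. Theorem 10 gives the following.

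**Corollary 12.** *Let $\Gamma$ be an oriented modular graph with $N$ vertices. Suppose that real-valued submodular functions on each of its local semilattices can be minimized with $T$ queries. Then L-convex functions on $\Gamma$ with integer values in $[-M,M]$ can be minimized with zero error and $O(T^7\log N\log(2TM))$ expected queries.*

### 5.2 The hypotheses and the bounds

Aldous's lower bound [1] shows that convexity of the class cannot be dropped from Theorem 6.

In Theorem 10, the test cannot be replaced by the mere existence of short certificates, such as a min-max theorem may supply. Let $X=\{0,1,\dots,m\}$ and consider the convex class
$$f_\lambda(0)=1,\qquad f_\lambda(a)=m(1-\lambda_a)\quad(a\in[m]),\qquad\lambda\in\mathcal P([m]).$$
Choose $a$ with $\lambda_a\ge1/m$. The value at $a$ proves that all other values are at least one, so $\{0,a\}$ is a certificate. Yet when $\lambda$ is a unit vector, minimization amounts to finding one marked point among $m$. This takes $\Omega(m)$ queries even with randomization, although $M=m$.

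For classes of bounded width, the first bound of Theorem 6 is tight up to a factor $O(\log T)$. Consider the functions that are convex along every path of a complete $b$-ary tree of depth $\ell$, where $b\ge2$. Here we can take $T=b+2$. Also $\kappa\le2$, because on the minimizing subtree of a positive combination every summand is affine along paths, and so is determined by its values at two adjacent vertices. The class contains the distance function from each leaf. An adversary can hide that leaf while ruling out at most one child of the current ancestor per query. This forces $(b-1)\ell=\Omega(T\log N/\log T)$ deterministic queries.

## 6 Concluding Remarks

In a convex class, an inexpensive way of recognizing minimizers bounds the width. Bounded width in turn supplies a sparse rounding, a Helly property, and central points. These replace the rectangle of [6] and turn an optimality criterion into a minimization algorithm whose query count is logarithmic in the size of the domain.

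For fixed local criteria, the algorithm is deterministic and its bound is independent of the function values. For adaptive tests, our proof needs randomization, integer values, and a factor $\log M$. We do not know whether these can be removed, or whether tests with bounded error suffice.
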